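# A Sharp Depth Threshold for Discovering Structural Hole Spanners Across Network Sizes in Scale-Free Configuration Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel, Shen, Tian and Guo define Structural Hole Spanners (SHSs) as the top fraction $q$ of nodes by betweenness centrality. They discover them with a graph neural network that is trained on a small graph and applied unchanged to larger ones. We determine when this approach can be asymptotically exact on configuration models with power-law exponent $\tau\in(2,3)$ and minimum degree 3. Put $\kappa=\tau-2$. Let $q$ lie outside an explicit countable set, and let $\alpha>1$ not be an integer power of $1/\kappa$. We prove that every message-passing model of depth $\log_{1/\kappa}\log n-\omega(1)$ that is not told the network size mislabels a constant fraction of the nodes at size $n$ or at size $n^\alpha$. This holds for any width and any training, although the two networks have asymptotically the same local structure. The result is sharp: neither exception can be removed, and depth $\log_{1/\kappa}\log n+O(1)$ gives any prescribed positive error at both sizes. So does constant depth, if the output layer is fine-tuned on a constant number of labelled nodes. The proofs rest on a two-term expansion of betweenness centrality, in which the exponent of the second term is periodic in $\log\log n$.

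## 1. INTRODUCTION

Nodes that broker communication between distant parts of a network are called ***Structural Hole Spanners***, after Burt (1992). Goel et al. (2023) identify them with the nodes of highest Betweenness Centrality (BC). Since exact BC is expensive to compute, they train a Graph Neural Network (GNN) to recognise these nodes.

Their model GraphSHS is *inductive*: it is trained once, on 5,000 nodes, and then applied to much larger graphs. On their scale-free benchmark, its top-5% accuracy is 96.78% at 5,000 nodes and 94.25% at 150,000 nodes. Their second model, Meta-GraphSHS, is fine-tuned on labelled nodes of the test graph and is meant for graphs from other domains. They also state a worst-case depth lower bound of $\Omega(\sqrt n/\log n)$ at constant width.

**Challenges:** A worst-case bound says little about typical scale-free networks, so two questions remain.

1. **The limit of the inductive setting.** Suppose that only the size of the network changes. Can more layers, more width or better training bring the error of one model close to zero?
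2. **The value of fine-tuning.** Is fine-tuning ever necessary within a single domain, and how many labels does it need?

*In this paper, we answer both questions asymptotically for configuration models with power-law exponent $\tau\in(2,3)$ and minimum degree 3.*

In these networks, the BC of a typical node is close to an integer multiple of $n$. The top-$q$ cutoff therefore usually falls inside a large class of nearly tied nodes. A smaller term breaks the ties. That term can be read from a bounded neighbourhood with high probability, but the rule for reading it changes periodically with $\log\log n$. The same neighbourhood can thus belong to an SHS at one size and to a normal node at another.

With $\kappa=\tau-2$, our contributions for these networks are as follows.

- **Two-term expansion.** A random node has BC equal to $nD\pm n^{1-\gamma+o(1)}$ in probability. We give the integer $D$, the sign and the exponent $\gamma$ explicitly (Theorem 1).
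- **Lower bound for inductive models.** Exclude an explicit countable set of $q$, and let $\alpha>1$ not be an integer power of $1/\kappa$. For models of depth $\log_{1/\kappa}\log n-\omega(1)$ that are not told the size, the errors at sizes $n$ and $n^\alpha$ sum to at least a positive constant (Theorem 2).
- **Sharpness.** The bound fails in every excluded case, and it fails at depth $\log_{1/\kappa}\log n+O(1)$ (Theorem 3).
- **Fine-tuning.** GraphSHS with constant depth and width attains any prescribed positive error at every large size, once its output layer is chosen using a constant number of labels (Theorem 3).

**Organization.** Section 2 covers earlier work, and Section 3 sets up the problems. Section 4 proves the expansion. Section 5 derives the bounds for GNNs, and Section 6 concludes.

## 2. RELATED WORK

### 2.1 Communication based Lower Bounds

Loukas (2020) transferred lower bounds from distributed computing to message-passing GNNs, and the bound of Goel et al. (2023) builds on this work. Hua et al. (2016) proved an $\Omega(n/\log n)$ round lower bound for distributed BC computation. These results use specially constructed graphs and limited bandwidth. Ours concerns typical graphs and unlimited width.

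### 2.2 Learning based Solutions and Size Generalization

Fan et al. (2019), Dachille et al. (2026) and Sana et al. (2026) study experimentally how learned BC rankings transfer between graphs. Yehudai et al. (2021) showed that size generalization can fail when the distribution of local structures changes with size. Wang et al. (2026) study error floors of fixed-depth models on targets with long-range dependence. Neither cause is present here. The local structure converges, and constant depth gives arbitrarily small error at each single size.

### 2.3 Random Graph based Analyses

Aldous and Bhamidi (2010) found the local limit of shortest-path flows in the complete graph with random edge lengths. The symmetry argument in our Lemma 6 is a discrete relative of their Lemma 2. Exarchakos et al. (2026) compare centrality rankings, and remark that BC cannot be expected to converge along sparse graph sequences because it is not local.

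For $\tau\in(2,3)$, periodicity in $\log\log n$ is known for typical distances (van der Hofstad et al., 2007). The work closest to our proofs is by van der Hofstad and Komjáthy (2015). They let two colours spread from two sources and break ties by fair coins. When the growth rates differ enough, the loser obtains a power of $n$ with an oscillating exponent. Otherwise the colours coexist. Our Lemma 6 follows their picture of the growth. In BC, however, ties are shared in proportion to path counts, and we show that any difference in growth rate then costs a power of $n$. We are not aware of an earlier second-order expansion of BC in these networks, or of its consequences for learning.

## 3. PRELIMINARIES AND PROBLEM DEFINITIONS

### 3.1 Preliminaries

***Notations.*** We write $d(u)$ for degree, $\operatorname{dist}$ for distance, and $B(u,r)$ for the subgraph induced by the nodes within distance $r$ of $u$. "Whp" means with probability tending to 1, and $o_P(1)$ tends to 0 in probability. Fix $\tau\in(2,3)$ and put

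$$\kappa=\tau-2,\qquad \ell_n=\lfloor\log_{1/\kappa}\log n\rfloor,\qquad \theta_n=\kappa^{-\ell_n}/\log n\in(\kappa,1].$$

We call $\theta_n$ the *phase* of $n$. Phases are viewed on the circle $(0,\infty)/\kappa^{\mathbb Z}$.

***Scale-Free Networks.*** Fix a probability law $(p_k)_{k\ge3}$ with $c_1k^{-\tau}\le p_k\le c_2k^{-\tau}$ for all $k\ge3$, where $c_1>0$. Give $n$ nodes independent numbers of half-edges, add one half-edge if the total is odd, and pair the half-edges uniformly. Our results hold for both of the following versions of $G_n$.

- **Version A (standard).** Degrees have law $p$, and parallel edges give distinct paths. Put $\beta=1/(1+\kappa)$.
- **Version B (simple).** Fix $\beta\in(0,1/2)$. Degrees have law $p$ conditioned to be at most $n^\beta$. Loops are deleted and parallel edges are merged.

In Version B we always explore the graph before merging, which does not affect distances.

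**Definition 1 (SHS).** Let $\sigma_{su}$ count the shortest $s$–$u$ paths, and let $\sigma_{su}(v)$ count those through $v$. Then $BC(v)=\sum\sigma_{su}(v)/\sigma_{su}$, summed over unordered connected pairs of nodes other than $v$. For fixed $q\in(0,1)$, the SHSs are the $\lceil qn\rceil$ nodes of largest BC, with ties broken arbitrarily.

**Definition 2 (Model).** Give the nodes independent uniform marks in $[0,1]$. A *depth-$L$ model* is any measurable rule that labels $v$ from the isomorphism type of the marked rooted graph $B(v,L+1)$. Its error $\operatorname{err}_n(M)$ is the expected fraction of mislabelled nodes of $G_n$.

This covers every $L$-layer message-passing GNN, of any width, whose inputs are one-hop ego-network features and random identifiers. In particular it covers GraphSHS. The inputs of GraphSHS are effective size, efficiency and degree. Each layer applies a linear map and ReLU to a node's state concatenated with the mean state of its neighbours. A softmax output layer gives the label.

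***The Local Limit.*** Let $T$ be the random tree whose root $o$ has offspring law $p$ and whose other nodes have offspring law

$$\mathbb P(\xi=k-1)=kp_k\Big/\sum_j jp_j .$$

Thus $\xi\ge2$ and $\mathbb P(\xi>x)\asymp x^{-\kappa}$ for $x\ge 1$. We write $|s|$ for the depth of $s$. We use two published results.

- For each $R$, the empirical distribution of the radius-$R$ balls of $G_n$ converges in probability to the law of the radius-$R$ ball of $T$ (van der Hofstad, 2024, Chapter 4).
- For a branching process $(Z_\ell)$ with such an offspring law $\xi$, the limit $W=\lim_\ell\kappa^\ell\log Z_\ell$ exists and is finite almost surely (Davies, 1978).

### 3.2 Problem Definition

**Problem 1: Discover SHSs at two sizes with one model.**

***Input:*** Sizes $n$ and $N=\lceil n^\alpha\rceil$, where $\alpha>1$ is fixed, and a depth $L$.

***Goal:*** Determine $\mathcal E_n(L)=\inf_M[\operatorname{err}_n(M)+\operatorname{err}_N(M)]$, where $M$ ranges over depth-$L$ models.

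A lower bound on $\mathcal E_n(L)$ applies to every training procedure whose data are independent of the test graphs.

**Problem 2: Discover SHSs after fine-tuning.**

***Input:*** A graph $G_n$ and the true labels of a few uniformly sampled nodes.

***Goal:*** Use only these labelled nodes to select an accurate model from a fixed family.

## 4. PROPOSED EXPANSION OF BETWEENNESS CENTRALITY

We first define the relevant features of $T$. We then analyse shortest paths in $G_n$ and combine the two parts.

### 4.1 Network Features

The first lemma is of a classical kind (Seneta, 1973). We include a proof under our assumptions.

**Lemma 1.** *The variable $W$ is positive, has no atoms, and gives positive probability to every open interval in $(0,\infty)$.*

**Proof.** Let $f$ be the generating function of $\xi$, and put $g(x)=-\log(1-f(1-e^{-x}))$. For $u=e^{-x}$, let $I$ be binomial with parameters $\xi$ and $u$. The tail of $\xi$ gives $\mathbb P(I\ge1)\asymp\mathbb P(I\ge2)\asymp u^\kappa$. Hence $g(x)-\kappa x$ is bounded, and

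$$0<g'(x)=\mathbb P(I=1\mid I\ge1)\le\lambda$$

for a constant $\lambda<1$.

It follows that $\psi(x)=\lim_\ell\kappa^\ell g^{-\ell}(x)$ exists uniformly on $[0,\infty)$. The function $\psi$ is continuous, $\psi(0)=0$, and $\psi(x)-x$ is bounded. Also $\psi(x)=\kappa^\ell\psi(g^{-\ell}(x))$. For $x<x'$ we have $g^{-\ell}(x')-g^{-\ell}(x)\to\infty$, so $\psi(x)<\psi(x')$. Thus $\psi$ is a homeomorphism of $[0,\infty)$.

With $u_\ell=\exp(-g^{-\ell}(x))$ we have $\mathbb E(1-u_\ell)^{Z_\ell}=1-e^{-x}$. The integrand tends to 1 if $W<\psi(x)$, and to 0 if $W>\psi(x)$. Therefore $\mathbb P(W\le\psi(x))=1-e^{-x}$. ∎

For $z\ne o$, let $W_z$ be the limit $W$ of the subtree of $z$. For $s\ne o$, split the nodes at distance $\ell$ from $s$ according to whether their path from $s$ contains $o$ or avoids it. Let $P_s$ and $Q_s$ be the respective limits of $\kappa^\ell\log(\text{number of nodes})$. For any $R>|s|$,

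$$P_s=\max_{|z|=R,\ o\in[s,z]}\kappa^{\operatorname{dist}(s,z)}W_z,\qquad Q_s=\max_{|z|=R,\ o\notin[s,z]}\kappa^{\operatorname{dist}(s,z)}W_z. \tag{1}$$

Given the first $R$ generations, these $W_z$ are independent copies of $W$. So $P_s\ne Q_s$ almost surely. If $s'$ is a child of $s\neq o$, then

$$P_{s'}=\kappa P_s,\qquad Q_{s'}\ge\kappa Q_s. \tag{2}$$

**Definition 3 (Dependent).** A node $s\ne o$ is a *dependent* if $P_s>Q_s$. The number of dependents is $D$.

**Lemma 2.** *Almost surely, $\kappa^{-|s|}Q_s\to\infty$ as $|s|\to\infty$. Consequently $Q_s/P_s\to\infty$ and $D<\infty$.*

**Proof.** Otherwise, (2) and König's lemma give an infinite ray along which $Q_s\to0$. Choose $\delta$ with $\mathbb P(W\le\delta)=1/4$. Every child $z$ of $s$ has $\kappa W_z\le Q_s$, so eventually all children of nodes on the ray have $W_z\le\delta$.

From a given non-root node, the expected number of downward paths of length $m$ whose off-path children all have this property is $(\mathbb E[\xi4^{1-\xi}])^m\le2^{-m}$. So no such ray exists. Finally, $\kappa^{-|s|}P_s$ takes finitely many values by (2). ∎

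***The Gap Function.*** For $0<a<1$, put

$$\mu(a)=\min\{a/\kappa,\ \beta,\ 1-a\},\qquad F(a)=a+(1-\kappa)\mu(a).$$

We will see that a search frontier of size $n^a$ grows to size $n^{F(a)}$ in one step. The map $F$ is concave and strictly increasing, and $F(a)=a/\kappa$ for $a\le\kappa\beta$. Hence there is a unique function $\Phi$ with

$$\Phi(y)=y\quad(0<y\le\beta),\qquad \Phi(y/\kappa)=F(\Phi(y))\quad(y>0).$$

It is concave and piecewise linear, and it increases strictly to 1. Differentiating the recursion gives its slopes:

**(S)** In Version A, the slope is at most $\kappa^2$ beyond $\beta$. In Version B, it is $\kappa$ on $(\beta,\beta/\kappa)$ and at most $\kappa^2$ beyond $\beta/\kappa$.

For $y>y'>0$, define

$$\Gamma(y,y')=\max_{k\in\mathbb Z}\big[\Phi(\kappa^ky)-\kappa^ky'\big].$$

Locally, only finitely many $k$ compete for the maximum. We use three properties.

- **(G1)** $\Gamma$ is continuous with values in $(0,1)$. It is strictly increasing in $y$, strictly decreasing in $y'$, and $\Gamma(\kappa y,\kappa y')=\Gamma(y,y')$.
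- **(G2)** $\Gamma\to1$ uniformly as $y/y'\to\infty$. To see this, choose $\kappa^ky\asymp\sqrt{y/y'}$.
- **(G3)** $\Gamma$ is bounded away from 0 when $y/y'\ge1/\kappa$. This follows from (G1) and compactness.

**Definition 4 (Score).** For $\theta>0$, put

$$\gamma_\theta(s)=\Gamma\big(\theta\max\{P_s,Q_s\},\ \theta\min\{P_s,Q_s\}\big),\qquad \gamma_\theta=\min_{s\ne o}\gamma_\theta(s).$$

Let $\chi_\theta=-1$ if a dependent attains the minimum, and $\chi_\theta=1$ otherwise. The *score* is

$$X_\theta=D+\tfrac12\chi_\theta(1-\gamma_\theta).$$

Let $S_\theta$ be the event that the distribution function of $X_\theta$, evaluated at $X_\theta$, exceeds $1-q$.

**Lemma 3.** *Fix $\theta$. Almost surely the minimum is attained, and the minimisers are all dependents or all non-dependents. The score $X_\theta$ has no atoms. Moreover $S_{\kappa\theta}=S_\theta$. As $\theta'\to\theta$, we have $(\gamma_{\theta'},\chi_{\theta'})\to(\gamma_\theta,\chi_\theta)$ almost surely, and $\mathbb P(S_{\theta'}\triangle S_\theta)\to0$.*

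**Proof.** By Lemma 2, (G1) and (G2), the minimum may be restricted to a finite set of nodes that does not depend on $\theta$.

Suppose that a dependent $s$ and a non-dependent $s'$ have equal gaps. Condition on the first $R>|s|,|s'|$ generations. By (1), there are nodes $z_1\ne z_2$ and $z_3\ne z_4$ at depth $R$ with

$$\Gamma\big(\theta\kappa^{\operatorname{dist}(s,z_1)}W_{z_1},\theta\kappa^{\operatorname{dist}(s,z_2)}W_{z_2}\big)=\Gamma\big(\theta\kappa^{\operatorname{dist}(s',z_3)}W_{z_3},\theta\kappa^{\operatorname{dist}(s',z_4)}W_{z_4}\big).$$

Here the paths $[s,z_1]$ and $[s',z_4]$ contain $o$, and the other two do not.

If $z_1\ne z_3$, the difference of the two sides is strictly monotone in $W_{z_1}$. If $z_2\ne z_4$, it is strictly monotone in $W_{z_2}$. In either case equality has probability zero by Lemma 1. In the remaining case,

$$\operatorname{dist}(s,z_1)=|s|+R>\operatorname{dist}(s,z_2),\qquad \operatorname{dist}(s',z_1)<|s'|+R=\operatorname{dist}(s',z_2).$$

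After rescaling by powers of $\kappa$ so that the second arguments agree, the first arguments differ. This contradicts (G1).

Strict monotonicity also shows that each $\gamma_\theta(s)$ has no atoms, so $X_\theta$ has none. Periodicity and almost sure convergence now follow from (G1). The distribution functions of $X_{\theta'}$ converge uniformly because their limit is continuous. This gives the last claim. ∎

### 4.2 Shortest Paths in Large-Scale Networks

Let $V(x)=\{u:x\le d(u)\le4x\}$. Whp the degrees are *regular*, in the following sense.

- **(R1)** The total degree is at most $Cn$, and the maximum degree is at most $n^\beta\log n$.
- **(R2)** For all $x\ge1$, we have $\sum_{d(u)>x}d(u)\le nx^{-\kappa}\log^3n$ and $\sum_{d(u)\le x}d(u)^2\le nx^{1-\kappa}\log^3n$.
- **(R3)** For $2\le x\le n^\beta/\log^2n$, we have $|V(x)|\ge cnx^{-1-\kappa}$.

Property (R1) follows from the law of large numbers and a union bound. For the others, split the degrees into $O(\log n)$ dyadic classes. Markov's inequality with a factor $\log^2n$ gives (R2), and Chernoff's bound gives (R3).

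From now on, $v$ is a uniformly random node of $G_n$. The next two lemmas use standard arguments. The ascent through increasing degrees goes back to Reittu and Norros (2004).

**Lemma 4.** *There is a coupling of $(G_n,v)$ and $(T,o)$ with the following property. For every $\varepsilon>0$, all large $K$, and then all large $n$, the balls of radius $\ell_n-K$ coincide and have at most $n^\varepsilon$ nodes, with probability at least $1-\varepsilon$.*

**Proof.** Let $n_k$ count the nodes of degree $k$. Splitting the sum at $x$ gives

$$\mathbb E\sum_kk|n_k/n-p_k|=O(x^2n^{-1/2}+x^{-\kappa}+n^{-\beta\kappa}).$$

Take $x=n^{1/8}$. For a small $\eta>0$, the empirical degree law and its size-biased version are then whp within total variation distance $n^{-2\eta}$ of their limits.

Breadth-first search agrees with sampling half-edges with replacement until a discovered half-edge is drawn. Before $n^\eta$ half-edges are discovered, this has probability $O(n^{2\eta-1})$. So whp the two explorations can be made to agree up to that time. In $T$, the ball of radius $\ell_n-K+2$ has at most $n^{\kappa^{K-2}Y+o(1)}$ nodes, where $Y$ is almost surely finite by Davies' theorem. Taking $K$ large completes the proof. ∎

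Let $V^*=V(n^{\beta/2})$, $h(u)=\operatorname{dist}(u,V^*)$ and $A_0=4/(1-\kappa)$.

**Lemma 5.** *There is a constant $C_0$ such that whp $G_n$ is connected, has diameter $O(\log\log n)$, and satisfies*

$$\operatorname{dist}(s,u)\le h(s)+h(u)+C_0\quad\text{for all }s,u, \tag{3}$$

$$h(u)\le\ell_n-\log_{1/\kappa}\log d(u)+C_0\quad\text{whenever }d(u)\ge\log^{A_0}n. \tag{4}$$

**Proof.** Condition on regular degrees. Each failure probability below is $o(1/n)$, so we may take a union bound over starting nodes.

*Proof of (3).* Put $x=n^{\beta/2}$. Search from a node of $V^*$, pairing only the half-edges of discovered nodes of $V^*$. While at most half of $V^*$ is discovered, each pairing finds a new member with probability at least $cx^{-\kappa}$. By Chernoff's bound, for all $m\ge x/2$, the first $m$ pairings find $cmx^{-\kappa}/2$ members or more than half of $V^*$. Exhausting the half-edges of $j$ members takes at least $jx/2$ pairings. So each round multiplies the number of discovered members by at least $cx^{1-\kappa}/4$, until more than half are found. This takes a bounded number of rounds. Any two such searches meet, so $V^*$ has bounded diameter.

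*Proof of (4).* Put $x=\min\{(d(u)/\log^2n)^{1/\kappa},n^{\beta/2}\}$. The probability that $u$ is neither in $V(x)$ nor adjacent to it is at most

$$\exp(-c\,d(u)x^{-\kappa})\le\exp(-c\log^2n).$$

Each such step enters $V^*$ or multiplies $\log d-\frac{A_0}{2}\log\log n$ by at least $1/\kappa$. This quantity starts at no less than $\frac12\log d(u)$, which proves (4).

*The diameter.* Search from any node until a degree of at least $\log^{A_0}n$ is found. By (R3), this takes at most $\log^{A_0+2}n$ pairings, except with probability $\exp(-c\log^2n)$. The probability that two of these pairings join already discovered nodes is at most $n^{-2+o(1)}$. With at most one such pairing, one of the three or more initial branches is a tree that at least doubles at each level. The search therefore stops within radius $O(\log\log n)$. Now apply (4) and (3). ∎

The next lemma measures the share of shortest paths taken by the slower side of a search. Searching *to radius $r$* means pairing all half-edges at distance less than $r$. The *frontier* is the set of unpaired half-edges at distance $r$.

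**Lemma 6.** *Condition on regular degrees and on a search from $s$ to radius $r$ that has revealed a tree, with frontier $H$. Colour some nodes at distance $r$ red, and let $A$ be their frontier half-edges. Suppose that*

$$|H|=n^{a+o(1)},\qquad |A|=n^{b+o(1)},\qquad 0<b<a\le\beta.$$

*Call a shortest path from $s$ red if it contains a red node. Let $\Sigma$ be the sum, over reachable nodes $u$ beyond radius $r$, of the fraction of shortest $s$–$u$ paths that are red. Then*

$$\Sigma=n^{1-\Gamma(a,b)+o_P(1)}.$$

*Also, for fixed $k$, the ball $B(s,r+k+1)$ has at least $n^{2F^k(a)-1-o_P(1)}$ nodes.*

**Proof.** Put $a_k=F^k(a)=\Phi(\kappa^{-k}a)$. Since $a\le\beta$, we have $\Gamma(a,b)=\max_{k\ge0}(a_k-\kappa^{-k}b)$. Define

$$b_0=b,\qquad b_{k+1}=b_k+(1-\kappa)\min\{b_k/\kappa,\mu(a_k)\},$$

so that $b_k<a_k$.

Let $H_k$ be the frontier at radius $r+k$. Let $A_k\subseteq H_k$ consist of the half-edges at nodes all of whose shortest paths from $s$ are red. For $e\in H_k$, let $w_e$ count the red shortest paths to the node of $e$, before merging edges. We prove by induction on $k$ that

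$$|H_k|=n^{a_k+o_P(1)},\qquad |A_k|\ge n^{b_k-o_P(1)},\qquad \sum_{e\in H_k}w_e\le n^{\kappa^{-k}b+o_P(1)}, \tag{5}$$

and that the total degree of $B(s,r+k)$ is $n^{a_k+o_P(1)}$. For $k=0$, this holds because the revealed tree has all degrees at least 3. Since $a_k<1$, at least $n$ half-edges remain unpaired at each stage. Let $\varepsilon>0$ be arbitrarily small.

*Upper bounds in (5).* By (R2), a frontier half-edge reaches a degree above $x$ with probability at most $x^{-\kappa}n^{o(1)}$. The expected degree it reaches, counted only when at most $x$, is at most $x^{1-\kappa}n^{o(1)}$.

Take $x=n^{\mu(a_k)+\varepsilon}$. By Markov's inequality, the new nodes of degree at most $x$ whp have total degree at most $n^{a_{k+1}+\varepsilon}$. For larger degrees there are three cases.

- If $\mu(a_k)=a_k/\kappa$, whp no such node is reached.
- If $\mu(a_k)=\beta$, no such node exists.
- If $\mu(a_k)=1-a_k$, their total degree is at most $n^{a_{k+1}}$ by (R2).

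Next take $x=n^{\kappa^{-k-1}b+\varepsilon}$. Whp no half-edge with $w_e\ge1$ reaches a degree above $x$. The next sum of weights is at most $\sum_ew_e\,d(\text{node reached by }e)$. Markov's inequality gives the third bound in (5).

*Lower bounds in (5).* Let $U\subseteq H_k$ have size at least $n^{t-o(1)}$, where $0<t\le a_k$. Put $x=n^{\min\{t/\kappa,\mu(a_k)\}-\varepsilon}$. The explored total degree is $o(n/x)$. So by (R3), the unexplored nodes of $V(x)$ carry at least $cnx^{-\kappa}$ half-edges.

The number of half-edges of $U$ paired to these nodes has mean at least $c|U|x^{-\kappa}\to\infty$. For two half-edges, the joint probability is at most $1+o(1)$ times the product of the probabilities. So the count is concentrated, by Chebyshev's inequality. Given one such pairing, its endpoint has a second edge to $H_k$ with probability $O(x|H_k|/n)=o(1)$. Hence whp:

$$\text{at least }c'|U|x^{-\kappa}\text{ new nodes of }V(x)\text{ have exactly one edge to the ball, and it starts in }U. \tag{6}$$

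Each of these nodes contributes at least $x-1$ frontier half-edges. Taking $U=H_k$ and $U=A_k$ completes the induction. Since $x\le n^{1-a_k}$, statement (6) also proves the last claim of the lemma.

*Lower bound on $\Sigma$.* Let $k_0$ be the first index with $b_k\ge\kappa\mu(a_k)$. Then $b_{k_0}=\kappa^{-k_0}b$, so $a_{k_0}-b_{k_0}\le\Gamma(a,b)$. Also $\mu(a_{k_0})<a_{k_0}/\kappa$, so $\mu(a_k)$ is nonincreasing for $k\ge k_0$. It follows that $a_k-b_k$ is constant for $k\ge k_0$. By (6) with $U=A_k$,

$$\Sigma\ge n^{b_k-(1-a_k)-o_P(1)}\ge n^{2a_k-1-\Gamma(a,b)-o_P(1)}.$$

Since $a_k\to1$, this is the required bound.

*Upper bound on $\Sigma$.* Choose $k\ge0$ with $a_k-\kappa^{-k}b=\Gamma(a,b)$, and condition on the search to radius $r+k$. By (5), nodes inside this ball contribute at most $n^{\kappa^{-k}b+o_P(1)}\le n^{1-\Gamma(a,b)+o_P(1)}$.

Fix a node $u$ outside the ball. For $e\in H_k$, let $x_e$ count the shortest paths to $u$ from the far end of $e$, provided that this end is closer to $u$ than the ball is. Otherwise put $x_e=0$. The red fraction for $u$ is at most

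$$m\,\frac{\sum_ew_ex_e}{\sum_ex_e},$$

where $0/0=0$. Here $m=1$ in Version A, and $m$ is the largest edge multiplicity in Version B. The latter is whp bounded, because $\mathbb P(m\ge j)\le n^2(Cn^{2\beta-1})^j$.

Permuting $H_k$ preserves the law of the remaining pairing and permutes the $x_e$. Therefore $\mathbb E[x_e/\sum_{e'}x_{e'}]\le1/|H_k|$. Summing over $u$ and using Markov's inequality and (5) bounds the contribution by $n^{1+\kappa^{-k}b-a_k+o_P(1)}$. ∎

**Lemma 7.** *For every $\varepsilon>0$ there is $R$ such that, for large $n$, the following holds with probability at least $1-\varepsilon$. At most $n^\varepsilon$ pairs of nodes outside $B(v,R)$ have a shortest path through $v$.*

**Proof.** Work on the event of Lemma 5, and put

$$J(u)=\operatorname{dist}(v,u)+\ell_n-h(u).$$

This is nondecreasing along shortest paths from $v$. If $v$ lies on a shortest $s$–$u$ path, then (3) gives

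$$J(s)+J(u)\le2\ell_n+C_0. \tag{7}$$

First we count the nodes with $J(u)\le2\ell_n-2K$. On a shortest path from $v$ to such a node, the node at distance $\ell_n-K+i$ has $h\ge K+i$. By (4), its degree is at most $\max\{\log^{A_0}n,\ n^{\kappa^{K+i-C_0}}\}$. The path has length $O(\log\log n)$. Multiplying the degree bounds shows that the count is at most

$$|B(v,\ell_n-K)|\;n^{\kappa^{K-C_0}/(1-\kappa)+o(1)}.$$

By Lemma 4, we can fix $K$ so that this is at most $n^{\varepsilon/2}$ with probability at least $1-\varepsilon/3$.

Next, let $s$ have depth $R$ in $T$. Comparing successive sphere sizes shows that some node at distance $\ell$ from $s$ has degree at least

$$\exp\big((\kappa^{-1}-1-o(1))\,\kappa^{-\ell}Q_s\big).$$

Take $\ell=\ell_n-K'$, with the constant $K'$ large enough for Lemma 4 to cover these nodes. Then (4) gives $h(s)\le\ell_n-\log_{1/\kappa}Q_s+C_1$, where $C_1$ does not depend on $R$ or $K'$. Hence

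$$J(s)\ge\log_{1/\kappa}(\kappa^{-R}Q_s)-C_1.$$

By Lemma 2, we can choose $R$, and then $K'$, so that $J\ge2K+C_0$ at all nodes at distance $R$, with probability at least $1-\varepsilon/3$. The same inequality then holds at all more distant nodes. By (7), both ends of each pair in question have $J\le2\ell_n-2K$. There are at most $n^\varepsilon$ such pairs. ∎

### 4.3 The Two-Term Expansion

**Theorem 1.** ***In either version of $G_n$, under the coupling of Lemma 4,***

$$BC(v)=nD+\chi_{\theta_n}\,n^{1-\gamma_{\theta_n}+o_P(1)}.$$

***For every fixed $q\in(0,1)$, we also have $\mathbb P(\{v\text{ is an SHS}\}\,\triangle\,S_{\theta_n})\to0$.***

**Proof.** It suffices to treat subsequences on which $\theta_n\to\theta$. By Lemma 3, we may then replace $\theta_n$ by $\theta$.

Fix a node $s\neq v$ by its address in the search tree of $v$, and put $\delta_s=\sum_{u\ne s,v}\sigma_{su}(v)/\sigma_{su}$. Search from $s$ to radius $r=\ell_n-K-1$. By Lemma 4, this search agrees with $T$ with probability arbitrarily close to 1 when $K$ is large.

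If $P_s<Q_s$, colour red the last-layer nodes reached through $v$. Otherwise colour the other last-layer nodes red. Whp this is the side with the smaller frontier, so the colouring can be read from the search. The exponents of $H$ and $A$ converge to

$$a=\kappa^K\theta\max\{P_s,Q_s\},\qquad b=\kappa^K\theta\min\{P_s,Q_s\}.$$

Lemma 6 holds for every deterministic sequence of starting configurations. It therefore holds uniformly on compact subsets of $\{0<b<a\le\beta\}$, and we may apply it conditionally.

The red side has $O(|A|)$ nodes within radius $r$, and $b\le1-\Gamma(a,b)$. Since $G_n$ is whp connected, (G1) now gives

$$\delta_s=\begin{cases}n-2-n^{1-\gamma_\theta(s)+o_P(1)}&\text{if }s\text{ is a dependent},\\ n^{1-\gamma_\theta(s)+o_P(1)}&\text{otherwise.}\end{cases}$$

Given $\varepsilon>0$, choose $\eta>0$ with $\mathbb P(\gamma_\theta<1-2\eta)>1-\varepsilon$. By Lemmas 2, 3 and 7, there is $R$ such that the following hold with probability at least $1-\varepsilon$. All dependents and minimisers have depth at most $R$, and

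$$BC(v)=\sum_{s\in B(v,R),\,s\ne v}\delta_s+O(|B(v,R)|^2)+O(n^\eta).$$

The number of summands is bounded in probability. By Lemma 3, the terms with the smallest gap all have the same sign, so they do not cancel. This proves the expansion.

For the labels, write $x\ge0$ as $jn+y$ with $j$ an integer and $-n/2\le y<n/2$. Put

$$\Theta_n(x)=j+\tfrac12\operatorname{sgn}(y)\log_n(1+|y|).$$

This function is strictly increasing for $n\ge3$. The expansion gives $\Theta_n(BC(v))\to X_\theta$ in probability.

Being a measurable function of $T$, the score $X_\theta$ is a limit in probability of functions of finite balls. Thus, outside an arbitrarily small expected fraction of nodes $u$, the value $\Theta_n(BC(u))$ is arbitrarily close to a fixed function of a bounded ball around $u$. Local convergence shows that the empirical distribution of these values converges in probability to the law of $X_\theta$.

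That law has no atoms. So the rank of $v$ in increasing order, divided by $n$, converges in probability to the distribution function of $X_\theta$ evaluated at $X_\theta$, however ties are broken. This proves the second claim. ∎

## 5. BOUNDS FOR GRAPH NEURAL NETWORKS

### 5.1 GraphSHS: A Lower Bound for Inductive Models

Let $W_{\min}$ and $W_{\max}$ be the extreme values of $W_z$ over the children of $o$. Put $q_j=\mathbb P(D\ge j)$. The *exceptional set* is

$$\mathcal Q=\{q_1,q_2,\dots\}\ \text{ in Version A},\qquad \mathcal Q=\{q_*,q_1,q_2,\dots\}\ \text{ in Version B},$$

where $q_*=\mathbb P(W_{\min}<\kappa W_{\max})$. Since $D<\infty$, only finitely many exceptional values exceed any given positive number.

**Lemma 8.** *If $q\in\mathcal Q$, then $S_\theta$ does not depend on $\theta$, up to null sets. If $q\notin\mathcal Q$ and $\theta'/\theta\notin\kappa^{\mathbb Z}$, then $\mathbb P(S_\theta\triangle S_{\theta'})>0$.*

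**Proof.** We have $|X_\theta-D|<1/2$. So if $q=q_j$, then $S_\theta=\{D\ge j\}$ almost surely. Two cases remain.

*Case 1: $q_{j+1}<q<q_j$ with $j\ge1$.* We construct neighbourhoods that lie near the top of the class $\{D=j\}$ at phase $\theta$, and near its bottom at phase $\theta'$.

Put $y=\beta/\theta$, and let $\varepsilon>0$ be small. Let $o$ have exactly the children $z_0,s_0,\dots,s_j$, and let each $s_i$ have two children. Prescribe the following values:

- $W_{z_0}=y/\kappa^2$;
- $W=(1+\varepsilon)y/\kappa$ at both children of $s_0$;
- $W=(1-\sqrt\kappa\,\varepsilon)y/\kappa$ at the children of $s_1,\dots,s_j$.

Then $P_{s_i}=y$ for all $i$. Also $Q_{s_0}=(1+\varepsilon)y$, and $Q_{s_i}=(1-\sqrt\kappa\,\varepsilon)y$ for $i\ge1$. At $z_0$ and at the children of the $s_i$, we have $Q/P>1/\kappa$. By (2), the same holds at all their descendants. Hence $D=j$, and by (G3) only the $s_i$ can have small gaps.

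Recall that $\Phi(z)=z$ for $z\le\beta$, while $\Phi(z)\le\beta+\kappa(z-\beta)$ for $z\ge\beta$. Let $x\in(\kappa\beta,\beta)$ be the point of $\theta'y\,\kappa^{\mathbb Z}$ in that interval. For small $\varepsilon$, the definition of $\Gamma$ gives these gaps.

| Phase | Gap of $s_0$ | Gap of $s_1,\dots,s_j$ | Score |
|---|---|---|---|
| $\theta$ | $\kappa\beta\varepsilon$ | $\sqrt\kappa\,\beta\varepsilon$ | $j+\frac12-O(\varepsilon)$ |
| $\theta'$ | $x\varepsilon$ | $\sqrt\kappa\,x\varepsilon$ | $j-\frac12+O(\varepsilon)$ |

We have $\mathbb P(X_\theta>j+\frac12)=q_{j+1}<q$ and $\mathbb P(X_{\theta'}>j-\frac12)=q_j>q$. The scores have no atoms, so for small $\varepsilon$ this configuration lies in $S_\theta\setminus S_{\theta'}$. By (G1), it stays there when the finitely many prescribed values are perturbed slightly. By Lemma 1, the perturbed configurations have positive probability.

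*Case 2: $q_1<q<1$.* Put $y=W_{\min}$ and $\rho=\kappa^2W_{\max}/W_{\min}$. By (2), $D=0$ exactly when $\rho<1$, up to null sets. On this event the gaps are nondecreasing along rays. Comparing the children of $o$ then gives $\gamma_\theta=\Gamma(\theta y,\theta y\rho)$. By Lemma 1, the pair $(y,\rho)$ has positive probability of lying in any nonempty open subset of $(0,\infty)\times(\kappa^2,1)$.

On $\{D=0\}$, the event $S_\theta$ equals $\{\gamma_\theta<\zeta\}$ almost surely, for some $\zeta=\zeta(\theta)\in(0,1)$. Equivalently,

$$\rho>\varphi_\theta(y):=\max_{k\in\mathbb Z}\Lambda(\kappa^k\theta y),\qquad\text{where }\Lambda(z)=\frac{\Phi(z)-\zeta}{z}.$$

The function $\varphi_\theta$ is continuous. Let $\lambda=\max\Lambda$. We have $\lambda<1$ because $\zeta>0$, and $\lambda>\kappa^2$ because $q>q_1$.

The maximisers of $\Lambda$ are the points where the line $\zeta+\lambda z$ touches $\Phi$. By (S), there is exactly one such point, either $\beta$ or $\beta/\kappa$, unless we are in Version B and $\lambda=\kappa$.

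In that exceptional situation $\varphi_\theta\equiv\kappa$, so $S_\theta=\{\rho>\kappa\}$ and $q=q_*$. Conversely, suppose $q=q_*$ in Version B. For every $\theta$, the choice $\zeta=(1-\kappa)\beta$ shows that $\{\rho>\kappa\}$ is an upper level set of $X_\theta$ of probability $q$. So it equals $S_\theta$.

For $q\notin\mathcal Q$, the maximisers of $\varphi_\theta$ therefore form exactly the set $(\beta/\theta)\kappa^{\mathbb Z}$. If $S_\theta=S_{\theta'}$ almost surely, the support property gives $\max\{\varphi_\theta,\kappa^2\}=\max\{\varphi_{\theta'},\kappa^2\}$ everywhere. The two sets of maximisers then coincide, so $\theta'/\theta\in\kappa^{\mathbb Z}$. ∎

**Theorem 2.** ***Consider either version of $G_n$. Let $q\in(0,1)\setminus\mathcal Q$, and let $\alpha>1$ with $\alpha\notin\kappa^{\mathbb Z}$. There is $c>0$, depending only on the network law, $q$ and $\alpha$, such that***

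$$\liminf_{n\to\infty}\mathcal E_n(L_n)\ge c\qquad\text{whenever }\ell_n-L_n\to\infty.$$

***In particular, every fixed model $M$, of any finite depth and any width, has $\limsup_n\operatorname{err}_n(M)\ge c/2$.***

**Proof.** Let $M$ have depth $L_n$. Let $E$ be the event that $M$ labels the root of the marked tree $T$ an SHS. By Lemma 4, the input of $M$ at either size agrees whp with its input on $T$. Theorem 1 therefore gives, uniformly in $M$,

$$\operatorname{err}_n(M)=\mathbb P(E\triangle S_{\theta_n})+o(1),\qquad \operatorname{err}_N(M)=\mathbb P(E\triangle S_{\theta_N})+o(1).$$

On the circle of phases, $\theta_N$ is within $o(1)$ of $\theta_n/\alpha$. The triangle inequality and Lemma 3 give

$$\mathcal E_n(L_n)\ge\mathbb P(S_{\theta_n}\triangle S_{\theta_n/\alpha})-o(1).$$

The function $\theta\mapsto\mathbb P(S_\theta\triangle S_{\theta/\alpha})$ is continuous on the circle by Lemma 3, and positive by Lemma 8. Let $c$ be its minimum. ∎

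### 5.2 Meta-GraphSHS: Fine-Tuning and Matching Upper Bounds

**Theorem 3.** ***Consider either version of $G_n$, and fix $q\in(0,1)$, $\alpha>1$ and $\varepsilon>0$. There are a constant $C$ and GraphSHS networks $M_1,\dots,M_m$, differing only in their output layers, such that the following hold for all large $n$.***

1. ***Some $M_i$, with $i$ determined by $\theta_n$, has $\operatorname{err}_n(M_i)\le\varepsilon$. If $q\in\mathcal Q$ or $\alpha\in\kappa^{\mathbb Z}$, the same network has $\operatorname{err}_N(M_i)\le\varepsilon$.***
2. ***Selecting the network with the fewest mistakes on $C$ uniformly sampled labelled nodes of $G_n$ gives expected error at most $\varepsilon$.***
3. ***Without any labels, $\mathcal E_n(\ell_n+C)\le\varepsilon$.***

**Proof.** Put $\delta=\varepsilon/20$. By Lemma 3, we can cut the circle of phases into short arcs $I_1,\dots,I_m$ and choose events $E_i$ such that

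$$\mathbb P(E_i\triangle S_\theta)\le\delta\quad\text{for all }\theta\text{ in }I_i\text{ or an adjacent arc}.$$

We may take every $E_i$ to depend only on the ball of a common radius $R$ in $T$. Choose $\Delta$ so that all nodes of this ball have degree at most $\Delta$ in $T$, with probability at least $1-\delta$.

We realise these events by the usual simulation of colour refinement (Xu et al., 2019). Suppose that $B(v,R+1)$ is a tree and that the degrees within radius $R$ are at most $\Delta$. At those nodes the efficiency feature equals 1, so it can be carried through the layers as a bias.

On a finite set of inputs, two ReLU layers compute any nonnegative vector-valued function exactly. Two layers therefore encode the degree as a one-hot colour. A node's colour, together with the mean of its neighbours' one-hot colours, determines the multiset of those colours. So each further pair of layers performs one round of refinement. After $2R+2$ layers, the one-hot colour of $v$ determines $B(v,R)$, and a suitable output layer decides $E_i$.

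Call the resulting network $M_i$. By Theorem 1,

$$\operatorname{err}_n(M_i)\le2\delta+o(1)\quad\text{if }\theta_n\text{ lies in }I_i\text{ or an adjacent arc}. \tag{8}$$

*Part 1.* Choose $i=i(n)$ with $\theta_n\in I_i$. If $\alpha\in\kappa^{\mathbb Z}$, then $\theta_N$ eventually lies in the same arc or an adjacent one. If $q\in\mathcal Q$, then (8) holds at every phase by Lemma 8.

*Part 2.* Condition on the graph. By Hoeffding's inequality, $O(\delta^{-2}\log(m/\delta))$ samples estimate all $m$ error fractions to within $\delta$, with probability at least $1-\delta$. By (8), the selected network has expected error at most $5\delta+o(1)$.

*Part 3.* Let the model count the number $\hat n$ of nodes in $B(v,\ell_n+C)$ and then apply $M_{i(\hat n)}$. Let $n'\in\{n,N\}$ be the true size, and note that $\ell_{n'}\le\ell_n+O(1)$.

Fix $\eta>0$. Apply the last claim of Lemma 6 to a neighbour of $v$, as in the proof of Theorem 1. Since $F^k(a)\to1$, a large enough $C$ gives $(n')^{1-\eta}\le\hat n\le n'$ with probability at least $1-\delta$.

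For small $\eta$, the index $i(\hat n)$ is then $i(n')$ or an adjacent index. A union bound over these three networks gives error at most $7\delta+o(1)$ at each size. The sum is less than $\varepsilon$ for large $n$. ∎

### 5.3 Discussion

Theorems 2 and 3 give a complete qualitative answer to Problem 1 on these networks. If $q\in\mathcal Q$ or $\alpha\in\kappa^{\mathbb Z}$, constant depth achieves any fixed positive error. In all other cases, the depth needed for a sufficiently small fixed error is

$$\frac{\log\log n}{|\log(\tau-2)|}+O(1).$$

The only information that a shallow model lacks is the phase. It can be supplied by the value of $n$, by a few labels, or by enough depth to estimate $\log n$. Fine-tuning of the kind used in Meta-GraphSHS therefore has a provable benefit even when the domain does not change.

The results are asymptotic. We have not estimated the constant $c$, which may be small. The configuration model also differs from the generator used by Goel et al., so we do not claim to explain their reported accuracies.

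## 6. CONCLUSION

We determined when a train-once message-passing model can discover SHSs with vanishing error in configuration models with $\tau\in(2,3)$ and minimum degree 3. A two-term expansion of BC shows that the correct local rule is periodic in $\log\log n$. Outside explicit exceptional cases, a model that is not told the size must either accept a constant error at one of the sizes $n$ and $n^\alpha$, or have depth $\log_{1/\kappa}\log n-O(1)$. A constant number of labels removes this obstacle. Future work could estimate the error floor and extend the expansion to preferential attachment networks.

## References

- Aldous, D., Bhamidi, S., 2010. Edge flows in the complete random-lengths network. *Random Structures & Algorithms* 37. arXiv:0708.0555.
- Burt, R.S., 1992. *Structural Holes: The Social Structure of Competition*. Harvard University Press.
- Dachille, J., et al., 2026. Degree-mass message passing for betweenness ranking in directed and undirected networks. arXiv:2602.09716.
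- Davies, P.L., 1978. The simple branching process: a note on convergence when the mean is infinite. *Journal of Applied Probability* 15.
- Exarchakos, G., van der Hofstad, R., Nagy, O., Pandey, M., 2026. Bringing order to network centrality measures. arXiv:2601.16236.
- Fan, C., et al., 2019. Learning to identify high betweenness centrality nodes from scratch: a novel graph neural network approach. *CIKM*.
- Goel, D., Shen, H., Tian, H., Guo, M., 2023. Effective graph-neural-network based models for discovering structural hole spanners in large-scale and diverse networks. arXiv:2302.12442.
- van der Hofstad, R., 2024. *Random Graphs and Complex Networks, Volume 2*. Cambridge University Press.
- van der Hofstad, R., Hooghiemstra, G., Znamenski, D., 2007. Distances in random graphs with finite mean and infinite variance degrees. *Electronic Journal of Probability* 12.
- van der Hofstad, R., Komjáthy, J., 2015. Fixed speed competition on the configuration model with infinite variance degrees: equal speeds. arXiv:1503.09046.
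- Hua, Q.-S., et al., 2016. Nearly optimal distributed algorithm for computing betweenness centrality. *ICDCS*.
- Loukas, A., 2020. What graph neural networks cannot learn: depth vs width. *ICLR*.
- Reittu, H., Norros, I., 2004. On the power-law random graph model of massive data networks. *Performance Evaluation* 55.
- Sana, S., Mantica, G., Imbrici, S., 2026. Graph neural networks for scalable and transferable node centrality approximation. arXiv:2607.09372.
- Seneta, E., 1973. The simple branching process with infinite mean. I. *Journal of Applied Probability* 10.
- Wang, Z., Luo, Z., Wang, Y., 2026. Looped GNNs beyond fixed depth: graph size generalization and parameter-efficient adaptation. arXiv:2610.24112.
- Xu, K., Hu, W., Leskovec, J., Jegelka, S., 2019. How powerful are graph neural networks? *ICLR*.
- Yehudai, G., Fetaya, E., Meirom, E., Chechik, G., Maron, H., 2021. From local structures to size generalization in graph neural networks. *ICML*.
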